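# A Fourth-Root Barrier for Hamming-Kernel Smoothing of High-dimensional Mixed Variables under Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Leng, Wang, Yang and Yu classify observations with continuous variables and $d$ binary variables by smoothing the class means with an exponential Hamming kernel. Their error bound is a nearly root-$n$ term plus an unevaluated bias. We determine how accurate this smoother can be in the most favourable case.

Suppose that the binary vector is sub-Gaussian with a uniformly nondegenerate covariance, that the noise variance is bounded below, and that $d$ exceeds a fixed power of $\log n$. Let the mean function have range $\delta\le1$ after probability $n^{-2}$ is trimmed from each end. For every such model and every nonrandom bandwidth, the mean squared error in some cell is at least a constant times $\delta n^{-1/2}+n^{-1}$. An example attains this order, so the best possible rate for constant $\delta$ is $n^{-1/4}$. The same order governs the worst-cell excess misclassification rate in a one-variable model with known intercept. The sub-Gaussian norm may grow like $d^{1/4}$ divided by a power of $\log n$, and a second example shows that this allowance is sharp up to logarithms. The lower bounds concern this smoother and are not minimax bounds.

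## 1 Introduction

When data contain both continuous and binary variables, the law of the continuous part may depend on the cell, that is, on the values of the binary variables. With many binary variables, a new observation usually falls in an empty cell, and information must be borrowed from other cells. Jiang et al. [13] do this with a kernel in the Hamming distance. We ask how much dependence on the cell their smoother can recover when everything else is chosen in its favour.

A simple example shows that dependence among the binary variables can help. Arrange them in $d/2$ pairs of fair bits. In half of the population the two bits of every pair agree, and in the other half they always disagree. Let the continuous variable have mean $1/2$ in the first group and $-1/2$ in the second.

Cells from different groups are at distance exactly $d/2$, whereas distances within a group fluctuate around $d/2$. A convex kernel therefore favours the correct group. If it does so by a factor $\theta$, the bias is $1/(1+\theta)$ and the variance is at most of order $\theta^2/n$. The choice $\theta=n^{1/4}$ gives an error of order $n^{-1/4}$, however large $d$ is. We show that no nondegenerate sub-Gaussian design in high dimension does better.

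**The setup.** Code the binary vector as $U\in\{-1,1\}^d$, and let $N_u=(d-u^\top U)/2$ be its Hamming distance from a cell $u$. It is enough to consider one class and one continuous coordinate of the location model,
$$Z\mid U=u\ \sim\ N(m(u),\Sigma(u)).$$

**Estimation.** Given independent observations $(U_j,Z_j)$, $j\le n$, the estimator of [13] uses the kernel $\exp\{-N_u/(dh)\}$. Equivalently,
$$\hat m_h(u)=\sum_{j=1}^n w_j(u)Z_j,\qquad w_j(u)=\frac{e^{\lambda u^\top U_j}}{\sum_i e^{\lambda u^\top U_i}},\qquad \lambda=\frac1{2dh}.\tag{1}$$
With $p$ continuous variables, Theorem 3.1 of [13] bounds the error by $C\sqrt{\log(p+d)/n}+\kappa(h)$, where $\kappa(h)$ is the smoothing bias. It requires $h^2d\gtrsim\log(d+n)$, which is part of their Condition (C2).

**Our contributions.** Under the conditions of Section 2, we show that the smallest worst-cell mean squared error of (1) has order
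$$\Gamma_n(\delta)=\delta n^{-1/2}+n^{-1},$$
where $\delta$ is the trimmed range of $m$, capped at one. The lower bound holds separately for each design, each mean function and each nonrandom bandwidth. No smoothness assumption on $m$ can therefore remove it. In particular, root-$n$ accuracy in every cell forces $\delta=O(n^{-1/2})$.

The paired design attains the bound. For constant $\delta$ it does so at $h\asymp(d\log n)^{-1/2}$, below the range allowed by (C2). We also transfer both bounds to the misclassification rate in a one-variable model with known intercept.

**Prior work.** The kernel is due to Aitchison and Aitken [2], and Grund and Hall [11] studied it for sparse binary data. Hong and Linton [12] analysed kernel regression with infinitely many covariates through small ball probabilities.

The closest work on the limits of such smoothers is that of Zavatone-Veth and Pehlevan [17]. They use the random energy model to obtain asymptotics for a uniform spherical design, single-index targets and exponentially many observations. Biroli and Mézard [5] treat density estimation similarly. Our Lemma 5.1 is in the spirit of these works and of the theory of sums of random exponentials [3]. Minimax bounds in growing dimension [4, 6] concern the least favourable function of a class, whereas we bound the error at every function. We know of no earlier bound of this kind that holds throughout a class of dependent designs.

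The proof requires control of the inner product of two independent cells. Gaussian approximations are classical for random projections [8], and have been studied for inner products of log-concave vectors [14, 15]. On the cube, Rao and Yehudayoff [16] prove anti-concentration. Kernel weights depend on events of probability about $1/n$, so we need an estimate with relative error. To obtain it we condition on noisy Gaussian observations of the design. This device is Eldan's stochastic localization [10], in the form described in [9].

**Content of the paper.** Section 2 gives the conditions and rewrites the weights. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section 5.

## 2 The Smoother under the Location Model

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|F\|_q=(E|F|^q)^{1/q}$. Put $\bar u=EU$, and define the sub-Gaussian norm
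$$\psi=\sup_{q\ge2}\ \sup_{|v|=1}\ q^{-1/2}\|v^\top(U-\bar u)\|_q .$$

### 2.1 Conditions

Fix $K\ge1$ and $0\le\alpha<1/2$.

- **(A1).** $E\exp\{t(N_u-EN_u)\}\le\exp(Kdt^2)$ for every cell $u$ and all $|t|\le d^{-\alpha}/K$.
- **(A2).** The eigenvalues of $\operatorname{Var}(U)$ and the variances $\Sigma(u)$ are at least $1/K$.
- **(A3).** $(\psi d^{-1/4}+d^{\alpha-1/2})\log^{48}n\le c_K$, where $c_K>0$ is a sufficiently small constant depending only on $K$.

Condition (A1) is the exponential bound that [13] derives from its moment condition (C1), in the proof of its Lemma 6.1. We assume it directly because (C1), applied literally to $N_u-EN_u$, excludes even independent fair bits, for which the fourth moment has order $d^2$. Condition (A2) is a one-class version of the lower eigenvalue bounds in their (C4) and (C5).

If $\psi$ is bounded, then (A1) holds with $\alpha=0$, and (A3) only asks that $d$ exceed a power of $\log n$. We have not optimized that power.

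### 2.2 Large bandwidths

Define
$$T_hm(u)=\frac{E\{e^{\lambda u^\top U}m(U)\}}{Ee^{\lambda u^\top U}},\qquad V_h(u)=\frac{Ee^{2\lambda u^\top U}}{(Ee^{\lambda u^\top U})^2}.$$
Suppose $h^2d\to\infty$, as under (C2). Then (A1) and Jensen's inequality give $V_h(u)\le e^{4K/(h^2d)}\to1$. By Cauchy–Schwarz,
$$|T_hm(u)-Em(U)|^2\le\{V_h(u)-1\}\operatorname{Var}m(U).$$
The largest absolute bias is thus $(1+o(1))\max_u|m(u)-Em(U)|$, the same as for the sample mean. Any improvement must use smaller bandwidths.

### 2.3 The weights as inner products

Let $r^2=4\sqrt{Kd}$, and put
$$x(u)=\frac{u-\bar u}{r},\qquad X=x(U),\qquad b(u)=\frac{\bar u^\top(u-\bar u)}{r^2},\qquad \tau=\lambda r^2 .$$
Dropping a factor that does not depend on $j$, we have
$$w_j(u)\propto\exp\{\tau b(U_j)+\tau\langle x(u),x(U_j)\rangle\}.\tag{2}$$

The function $v\mapsto Ee^{tv^\top(U-\bar u)}$ is convex, so its maximum over $[-2,2]^d$ is attained at a vertex. Hence (A1) gives
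$$Ee^{t\langle x(u),X\rangle}\le e^{t^2},\qquad Ee^{tb(U)}\le e^{t^2}\qquad\text{for all }u\text{ and }|t|\le\Lambda:=d^{1/2-\alpha}/\sqrt K.\tag{3}$$
With $\chi=\psi/r$, we also have
$$\|\langle v,X\rangle\|_q\le\chi\sqrt q\,|v|\qquad(q\ge2).\tag{4}$$

## 3 Theoretical Results

### 3.1 The lower bound

Define the trimmed extremes and range of $m$ by
$$m^+=\max\{t:P(m(U)\ge t)\ge n^{-2}\},\qquad m^-=\min\{t:P(m(U)\le t)\ge n^{-2}\},$$
and $\delta=\min(1,m^+-m^-)$. Let $A_+=\{m\ge m^+\}$ and $A_-=\{m\le m^-\}$, and let $A_0$ be the whole cube. Let $U_0$ be an independent copy of $U$.

**Theorem 3.1.** *Assume (A1)–(A3). There are $c>0$ and $n_0$, depending only on $K$, with the following property. For $n\ge n_0$, every function $m$ and every nonrandom $h\in(0,\infty]$, some $A\in\{A_+,A_-,A_0\}$ satisfies*
$$E\big[\{\hat m_h(U_0)-m(U_0)\}^2\mid U_0\in A\big]\ge c\,\Gamma_n(\delta).$$
*In particular, some cell of positive probability has mean squared error at least $c\,\Gamma_n(\delta)$.*

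The bandwidth may depend on the true model. If $m(U)$ takes its largest and smallest values with probability at least $\pi$ each, then the error averaged over the whole design is at least $c\pi\Gamma_n(\delta)$.

### 3.2 Sharpness

**Theorem 3.2.** *Let $d$ be even, $n\ge2$ and $0<\delta\le1$. Take the paired design of Section 1 and $\Sigma\equiv1$. Then (A1) and (A2) hold with $K=1$ and $\alpha=0$, and $\psi$ is bounded by an absolute constant. Choose $h$ so that $\cosh(2\lambda)^d=1+\delta\sqrt n$. There is a function $m$ with trimmed range $\delta$ such that, for an absolute constant $C$,*
$$\max_{u\in\{-1,1\}^d}E\{\hat m_h(u)-m(u)\}^2\le C\,\Gamma_n(\delta).$$

For $\delta=1$ and $\log n=o(d)$, this bandwidth is asymptotic to $(d\log n)^{-1/2}$. The next result shows that the restriction on $\psi$ in (A3) is necessary up to the power of the logarithm.

**Theorem 3.3.** *Fix $\epsilon\in(0,1)$, and let $n\to\infty$ with $\log n=o(d)$. There are models with $\delta=1$ that satisfy (A1) and (A2) with $\alpha=0$ and $K=K(\epsilon)$, have $\psi\le C_\epsilon(d/\log n)^{1/4}$, and admit a bandwidth for which*
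$$\max_uE\{\hat m_h(u)-m(u)\}^2\le Cn^{-1+\epsilon}.$$

### 3.3 Misclassification rate

Consider two equally likely classes with the same law of $U$ and $n$ observations each. Let there be one continuous variable, with unit variance and class means $m(u)+1$ and $m(u)-1$. The Bayes rule has direction $2$, intercept $0$, and risk $\Phi(-1)$ in every cell.

With the intercept set to its true value, the rule of [13] chooses class 1 when
$$\hat\beta(u)\,[Z-\{\hat\mu_1(u)+\hat\mu_2(u)\}/2]>0,$$
where $\hat\mu_1$ and $\hat\mu_2$ are given by (1). Let $\hat R_u$ be its misclassification rate in cell $u$.

**Theorem 3.4.** *(i) Under the assumptions of Theorem 3.1, for every $m$, any two nonrandom bandwidths and any estimator $\hat\beta$,*
$$\max_uE\hat R_u-\Phi(-1)\ge c\,\Gamma_n(\delta).$$
*(ii) Take the design and mean function of Theorem 3.2, and use its bandwidth for all smoothers. If $\hat\beta$ is the penalized estimator of [13] with penalty $\lambda_\beta\le2$, then the left side is at most $C\,\Gamma_n(\delta)$.*

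Excess risk is quadratic in the error of the threshold, so one might hope to sharpen the root-$n$ term in Theorem 3.6 of [13] to order $1/n$. For constant $\delta$, part (i) shows that the total worst-cell excess risk of this rule still cannot be $o(n^{-1/2})$.

### 3.4 Conditional moments of the kernel

The lower bounds rest on the following estimate. It plays the role that the analogue of Bochner's lemma plays in [13], and it remains valid for small bandwidths. Let $U'$ be an independent copy of $U$, and put $X'=x(U')$ and $G=\langle X,X'\rangle$.

**Proposition 3.5.** *There is an absolute constant $C_0$ with the following property. Let $q\ge2$, and suppose (3) and (4) hold with $\Lambda\ge C_0q^{24}$ and $\chi\le(C_0q^{16})^{-1}$. Let $S=S(U)$ take at most $e^q$ values. Then there is a function $\Theta$ of $U$, $U'$ and independent noise which determines $U'$ and $S$, and a function $\sigma=\sigma(\Theta)\ge0$, such that with probability at least $1-e^{-q}$,*
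$$\big|\log E(e^{aG}\mid\Theta)-a^2\sigma^2/2\big|\le1\qquad\text{for all }a^2\le q.\tag{5}$$

Thus the factor $e^{\tau G}$ in (2) has conditionally log-normal moments. If its mean is $\theta$, its second moment has order $\theta^4$, and the variance is inflated by $\theta^2$. This is the trade-off seen in the paired design.

## 4 Discussion

The barrier is a property of the exponential kernel. In the paired design, averaging the observations at distance less than $d/2$ gives mean squared error $O(1/n)$ in every cell of the support. In high dimension, the shape of a nonnegative kernel can therefore change the rate of convergence.

Two questions remain open here. First, Theorem 3.1 does not cover bandwidths selected from the same sample, including the cross-validated choice in [13]. Second, our bound on the error averaged over the design is sharp only when $A_+$ and $A_-$ have probability bounded below. We make no sharp claim about that average for general $m$.

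## 5 Appendix: Technical Lemmas and Proofs

Constants $c,C$ are absolute in Sections 5.1, 5.2 and 5.4. In the lower bounds of Sections 5.3 and 5.5 they may depend on $K$.

### 5.1 Proof of Proposition 3.5

Let $L\ge q$ be an integer with $\Lambda\ge4L^3$ and $\chi\le L^{-2}$, to be fixed at the end. Put $s=L^2$. For independent standard Gaussian vectors $\xi_i$, define
$$Y_i=X+\xi_i/\sqrt s\quad(i\le L+2),\qquad \mathcal F_\ell=\sigma(S,Y_1,\dots,Y_\ell),\qquad \mathcal G_\ell=\mathcal F_\ell\vee\sigma(U').$$
Set $\sigma_\ell^2=E(G^2\mid\mathcal G_\ell)$ and $\varphi_\ell(a)=\log E(e^{aG}\mid\mathcal G_\ell)$. We shall show that $\varphi_\ell'(a)$ is close to $a\sigma_\ell^2$ for most $\ell$.

The inequality $|z|^k\le(k/(et))^ke^{t|z|}$ with $t=\sqrt k$, together with (3), gives
$$\|\langle x(u),X\rangle\|_k\le2\sqrt k,\qquad\|G\|_k\le2\sqrt k\qquad(1\le k\le\Lambda^2).\tag{6}$$
Since $q^2\le s$, Hölder's inequality then gives
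$$\big\||G|^3e^{q|G|/s}\big\|_{2q}\le\|G\|_{12q}^3\,(Ee^{4|G|})^{1/(4q)}\le Cq^{3/2}.\tag{7}$$

**Step 1: the posterior mean.** Let $M=E(X\mid\mathcal F_{L+2})$ and $\gamma=(L+2)s\le2L^3$. Let $P_0$ be the law of $Y=(Y_1,\dots,Y_{L+2})$ when $X$ is replaced by zero. The likelihood ratios $\mathcal L_x$ of $Y$ given $X=x$ satisfy $E_0\mathcal L_x\mathcal L_y=e^{\gamma\langle x,y\rangle}$. With respect to counting measure times $P_0$, the pair $(S,Y)$ has density
$$f(k,Y)=\sum_{u:S(u)=k}P(U=u)\mathcal L_{x(u)}(Y).$$

Let $X^1,X^2$ be conditionally independent draws from the law of $X$ given $(S,Y)$. Then $E\{1/f(S,Y)\}\le e^q$, and
$$E\{f(S,Y)e^{\gamma\langle X^1,X^2\rangle}\}=E\big[1\{S(U)=S(U')\}e^{2\gamma G}\big]\le e^{4\gamma^2}.$$
Since $|M|^2=E(\langle X^1,X^2\rangle\mid S,Y)$, Jensen's inequality and Cauchy–Schwarz yield
$$Ee^{\gamma|M|^2/2}\le e^{q/2+2\gamma^2}\le e^{3\gamma^2}.$$
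Thus $P(|M|^2>6\gamma+y)\le e^{-\gamma y/2}$ for $y>0$. As $q\le\gamma$, it follows that
$$\|M\|_{2q}\le CL^{3/2}.\tag{8}$$

**Step 2: a change of measure.** Fix $a$ with $a^2\le q$, and let $dP^a=e^{aG}dP/Ee^{aG}$. Write $E^a$ and $\|\cdot\|_{q,a}$ for its expectation and norms. Since $EG=0$, we have $Ee^{aG}\ge1$. Cauchy–Schwarz and (3) give, for every random variable $F$,
$$e^{-2}\|F\|_{q/2}\le\|F\|_{q,a}\le e^2\|F\|_{2q}.\tag{9}$$

Fix $1\le\ell\le L$, and put $D_\ell=E^a(G-a\sigma_{\ell+1}^2\mid\mathcal G_\ell)$. This variable is bounded. By duality there is a bounded $\mathcal G_\ell$-measurable $g$, with $\|g\|_{q/(q-1),a}\le1$, such that
$$\|D_\ell\|_{q,a}=E\{\rho\,(G-a\sigma_{\ell+1}^2)\},\qquad\rho=\frac{g\,e^{aG}}{Ee^{aG}}.\tag{10}$$
By (9), $|E\rho F|\le e^2\|F\|_{2q}$ for every $F$. Hence $\|\rho\|_\nu\le e^2$, where $\nu=2q/(2q-1)\le2$.

Let $E'$ denote integration over $U'$ alone, and also over an independent copy $U''$ when one appears. Define
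$$R=(E'|\rho|^\nu)^{1/\nu},\qquad H=E'(\rho X'),\qquad J=aE'(\rho X'X'^\top),\qquad\bar J=E(J\mid\mathcal F_{\ell+1}).$$
The first three are functions of $(U,Y_1,\dots,Y_\ell)$, and $\|R\|_\nu\le e^2$. Write $\rho''$ for $\rho$ with $U''$ in place of $U'$. For any function $\phi$, Hölder's inequality gives
$$|E'\{\rho\rho''\phi(\langle X',X''\rangle)\}|\le R^2\|\phi(G)\|_{2q}.\tag{11}$$

**Step 3: an approximate Stein identity.** We estimate $J$ and $H$ from the next two observations. Put
$$e_i(x)=\exp\{a\langle\xi_i,x\rangle/\sqrt s-a^2|x|^2/(2s)\}.$$
For $i>\ell$, the product $\rho\,e_i(X')$ is $\mathcal G_i$-measurable, because
$$e^{aG}e_i(X')=\exp\{a\langle Y_i,X'\rangle-a^2|X'|^2/(2s)\}.$$
Let $\tilde e_i(x)=e_i(x)-1-a\langle\xi_i,x\rangle/\sqrt s$. Both $e_i-1$ and $\tilde e_i$ have mean zero. With $z=a^2\langle x,y\rangle/s$, their covariances are
$$E\{e_i(x)-1\}\{e_i(y)-1\}=e^z-1,\qquad E\,\tilde e_i(x)\tilde e_i(y)=e^z-1-z.$$

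The matrix $\hat J=aE'\{\rho\,e_{\ell+1}(X')X'X'^\top\}$ is $\mathcal F_{\ell+1}$-measurable. Integrating over $\xi_{\ell+1}$ and using (11) and (7), we obtain
$$E_{\xi_{\ell+1}}|\hat J-J|^2\le a^2R^2\|G^2(e^{a^2G/s}-1)\|_{2q}\le Cq^{7/2}R^2/s.$$
Since $\nu\le2$ and conditional expectation is a contraction,
$$\|J-\bar J\|_\nu\le2\|J-\hat J\|_\nu\le Cq^2/\sqrt s.\tag{12}$$

Likewise, $\hat H=E'\{\rho\,e_{\ell+2}(X')X'\}$ is $\mathcal F_{\ell+2}$-measurable, and
$$\hat H=H+J\xi_{\ell+2}/\sqrt s+\varepsilon,\qquad\varepsilon=E'\{\rho\,\tilde e_{\ell+2}(X')X'\}.$$
The same calculation, with $|e^z-1-z|\le z^2e^{|z|}$, gives $E_{\xi_{\ell+2}}|\varepsilon|^2\le Cq^{7/2}R^2/s^2$. Hence
$$\|\varepsilon\|_\nu\le Cq^2/s.\tag{13}$$

Subtracting $\bar JY_{\ell+2}$ cancels most of the linear noise. Define the $\mathcal F_{\ell+2}$-measurable vector
$$\zeta=\hat H-\bar JY_{\ell+2}=H-\bar JX+(J-\bar J)\xi_{\ell+2}/\sqrt s+\varepsilon.\tag{14}$$
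Its last two terms have mean zero given $U$ and $\mathcal F_{\ell+1}$. Also $E\langle X,H\rangle=E\rho G$. With $\Xi=E(XX^\top\mid\mathcal F_{\ell+1})$ we have $\sigma_{\ell+1}^2=X'^\top\Xi X'$, so
$$E\langle X,\bar JX\rangle=E\operatorname{tr}(\bar J\Xi)=E\operatorname{tr}(J\Xi)=aE\rho\sigma_{\ell+1}^2.$$
Comparing with (10), and using the measurability of $\zeta$, we conclude that
$$\|D_\ell\|_{q,a}=E\langle X,\zeta\rangle=E\langle M,\zeta\rangle\le\|M\|_{2q}\|\zeta\|_\nu .\tag{15}$$

It remains to bound the first two terms of (14). Test them against unit vectors and apply Hölder's inequality, (4) and (6). This gives $|H|\le\chi\sqrt{2q}\,R$ and $|Jx(u)|\le Cq^{3/2}\chi R$ for every cell $u$. Taking conditional expectations for each fixed $u$, and then setting $u=U$, we get
$$|\bar JX|\le Cq^{3/2}\chi\,E(R\mid\mathcal F_{\ell+1}).$$
Together with (12), (13) and $\chi\le1/s$, this shows $\|\zeta\|_\nu\le Cq^2/L^2$. By (8) and (15),
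$$\|D_\ell\|_{q,a}\le Cq^2/\sqrt L.\tag{16}$$

**Step 4: choosing $\ell$.** Let $\Delta_\ell=\sigma_{\ell+1}^2-\sigma_\ell^2$. Since $\varphi_\ell'(a)=E^a(G\mid\mathcal G_\ell)$,
$$|\varphi_\ell'(a)-a\sigma_\ell^2|\le|D_\ell|+|a|\,E^a(|\Delta_\ell|\mid\mathcal G_\ell).$$
We use two standard martingale inequalities.

- For $k\ge2$, the increments of a martingale closed by $F$ satisfy $\|(\sum\Delta_\ell^2)^{1/2}\|_k\le(k-1)\|F\|_k$ (Burkholder [7]).
- For nonnegative $F_\ell$, $\|\sum E(F_\ell\mid\mathcal G_\ell)\|_q\le q\|\sum F_\ell\|_q$. This is the dual of Doob's maximal inequality.

Apply the second under $P^a$, then (9), and then the first under $P$ with $F=G^2$. The result is
$$\Big\|\sum_{\ell=1}^LE^a(|\Delta_\ell|\mid\mathcal G_\ell)\Big\|_{q,a}\le e^2q\sqrt L\,\Big\|\Big(\sum_{\ell=1}^L\Delta_\ell^2\Big)^{1/2}\Big\|_{2q}\le Cq^3\sqrt L.$$
Combine this with (16), return to $P$ by (9), and integrate over $|a|\le\sqrt q$. Since $\varphi_\ell(0)=0$, Minkowski's inequality gives
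$$\Big\|\frac1L\sum_{\ell=1}^L\ \sup_{a^2\le q}|\varphi_\ell(a)-a^2\sigma_\ell^2/2|\Big\|_{q/2}\le\frac{Cq^4}{\sqrt L}.$$

Take $L=\lceil C'q^8\rceil$, with $C'$ so large that the right side is at most $e^{-2}$. The initial requirements on $L$ hold if $C_0$ is large enough. By Markov's inequality, with probability at least $1-e^{-q}$, one of the $L$ suprema is at most one.

Let $\ell^*$ be the first such index, or $L$ if there is none. Put $\Theta=(U',S,\ell^*,Y_1,\dots,Y_{\ell^*})$ and $\sigma=\sigma_{\ell^*}$. Because $\ell^*$ is a stopping time, conditioning on $\Theta$ agrees with conditioning on $\mathcal G_\ell$ on the event $\{\ell^*=\ell\}$. This proves (5). ∎

### 5.2 Sums of weights with log-normal moments

A large second moment need not be visible in a sample of size $n$. The next lemma therefore works directly with normalized weights.

**Lemma 5.1.** *Let $W_1,\dots,W_n$ be independent, with $|\log Ee^{tW_j}-t^2v_j^2/2|\le1$ for $|t|\le11$, where $v_j\ge0$. Let $\omega_j>0$ sum to one, and put $Q=\sum_j\omega_je^{W_j}$ and $\bar w_j=\omega_je^{W_j}/Q$.*

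*(a) There is an absolute $c_0\in(0,1)$ such that $\sum_{j\in B}\omega_j\ge1/2$ implies $P(\sum_{j\in B}\omega_je^{W_j}\ge c_0)\ge c_0$.*

*(b) If $0<\epsilon<1$, $n\ge n_0(\epsilon)$ and $2\le\theta\le n^{1/4}$, then*
$$P(Q>6\theta/\epsilon)\le3\epsilon+\frac{Cn}{\epsilon\theta^2}\,E\sum_j\bar w_j^2 .$$

*Proof.* Consider an index with $v=v_j\ge1$, and put $N=W_j/v$. For $0\le y\le2v+6$, let $P_y$ be the law tilted by $e^{yN}$. Since $|y\pm3|\le11v$, Chernoff's bound with parameter $3$ gives
$$P_y(|N-y|\le3)\ge1-2e^{2-9/2}\ge1/2.\tag{17}$$
Taking $y=z+3$ and undoing the tilt yields
$$P(N\ge z)\ge c\,e^{-z^2/2-6z}\qquad(0\le z\le2v+3).\tag{18}$$

(a) We have $P(W_j\ge-3)\ge c$ for every $j$. This follows from (18) if $v_j\ge1$, and from $Ee^{-W_j}\le e^{3/2}$ otherwise. The variable $\sum_{j\in B}\omega_j1\{W_j\ge-3\}$ lies in $[0,1]$ and has mean at least $c/2$. It is therefore at least $c/4$ with probability at least $c/4$.

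(b) Call $j$ heavy if $e^{v_j^2/2}>\theta$, which implies $v_j>1$. We claim that every heavy $j$ satisfies
$$E\bar w_j\le\frac\epsilon n+\frac{Cn}{\epsilon\theta^2}E\bar w_j^2.\tag{19}$$
Condition on the other variables. Then $\bar w_j=\{1+e^{-v(N-z)}\}^{-1}$ for a constant $z$. Hence $F/2\le\bar w_j\le F$, where $F=\min\{1,e^{v(N-z)}\}$. It suffices to assume $EF\ge\epsilon/n$ and prove that
$$EF^2\ge c\,(\epsilon\theta^2/n)\,EF.$$

If $z<0$, then $EF^2\ge P(N\ge0)\ge c$, which is enough.

If $z\ge2v+3$, then $EF\le e^{1+v^2/2-vz}$. By (17) with $y=2v$,
$$EF^2\ge E\big[e^{2v(N-z)}1\{N\le z\}\big]\ge\tfrac12e^{-1+2v^2-2vz}\ge c\,e^{v^2}(EF)^2.$$
This is enough because $e^{v^2}>\theta^2$.

If $0\le z<2v+3$, put $t=\min(v,z)$ and $y=z-t$, so that $0\le y\le t+3$. From $F\le e^{t(N-z)}$ we get $EF\le e^{1-t^2/2-ty}$. With $\ell=\log(en/\epsilon)$, the assumption on $EF$ gives $t^2/2+ty\le\ell$. Consequently
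$$z\le2t+3\le C\sqrt\ell,\qquad y\le\min(t,y)+3\le\sqrt{2\ell/3}+3.$$
By (18), for $n\ge n_0(\epsilon)$,
$$\frac{EF^2}{EF}\ge c\,e^{-y^2/2-6z}\ge c\,e^{-\ell/3-C\sqrt\ell}\ge n^{-1/2}\ge\frac{\theta^2}n.$$
This proves (19).

Let $Q_0$ be the part of $Q$ from indices that are not heavy, so that $EQ_0\le e\theta$. If $Q>6\theta/\epsilon$, then either $Q_0>3\theta/\epsilon$ or the heavy $\bar w_j$ sum to at least $1/2$. Markov's inequality and (19) complete the proof. ∎

### 5.3 Proof of Theorem 3.1

Write $P_A$ and $E_A$ for conditioning on $U_0\in A$. Put $w_j=w_j(U_0)$, $\Gamma=\Gamma_n(\delta)$ and
$$\mathcal B=m(U_0)-\sum_jw_jm(U_j).$$
Given all the cells, the mean squared error is at least $\mathcal B^2+K^{-1}\sum_jw_j^2$. It therefore suffices to prove that one of the following holds.

- **(V)** $E_A\sum_jw_j^2\ge c\Gamma$ for some $A\in\{A_+,A_-,A_0\}$.
- **(B)** For one choice of sign, $P_{A_\pm}(\pm\mathcal B\ge c\sqrt\Gamma)\ge c$.

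Let $\theta^2=\delta\sqrt n$, so that $\theta\le n^{1/4}$. If $\theta<2$, then $\Gamma\le5/n$, and (V) follows from $\sum_jw_j^2\ge1/n$. Assume from now on that $\theta\ge2$. Then $\Gamma\asymp\theta^2/n=\delta^2/\theta^2$.

**Step 1: nondegeneracy.** Put $G_j=\langle x(U_0),x(U_j)\rangle$. By (A2), $1-\bar u_i^2\ge1/K$, so every coordinate of $U_j-\bar u$ has absolute value at least $1/(2K)$. Given $U_1,\dots,U_n$, the variable $G_j$ thus has mean zero and variance at least $1/(64K^4)$. Its fourth moment is bounded by (6).

Hölder's inequality bounds the conditional mean of $|G_j|$, and hence that of its positive part, away from zero. The Paley–Zygmund inequality then gives $c_1=c_1(K)\in(0,1)$ such that
$$P(G_j\ge c_1\mid U_1,\dots,U_n)\ge c_1.\tag{20}$$
Set $\tau_0=c_1^{-1}\log n$ and $q=(11\tau_0)^2$. By (A3), the requirements on $\Lambda$ and $\chi$ in Proposition 3.5 hold.

**Step 2: reduction to Lemma 5.1.** Suppose $\tau\le\tau_0$. Define
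$$\omega_j\propto e^{\lfloor\tau b(U_j)\rfloor},\qquad W_j=\tau G_j,$$
and let $Q$ and $\bar w_j$ be as in Lemma 5.1. By (2), $e^{-1}\le w_j/\bar w_j\le e$.

Let $\bar m=(m^++m^-)/2$. Let $S(u)$ record whether $m(u)\le\bar m$. Let it also record $\lfloor\tau b(u)\rfloor$ if $|b(u)|\le n$, and a special symbol otherwise. For large $n$, it takes at most $e^q$ values.

Apply Proposition 3.5 to each pair $(U_j,U_0)$, with independent noise, to obtain $\Theta_j$. Given $U_0$, the pairs $(U_j,\Theta_j)$ are independent. Hence, given $\mathcal H=\sigma(\Theta_1,\dots,\Theta_n)$, the $U_j$ are independent, and $U_j$ has its conditional law given $\Theta_j$.

Let $\Omega\in\mathcal H$ be the event that (5) holds for every $j$ and no special symbol occurs. By (3),
$$P(\Omega^c)\le n(e^{-q}+2e^{1-n})\le n^{-3}.$$
Each of the three sets $A$ has probability at least $n^{-2}$, so $P_A(\Omega^c)\le1/n$.

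On $\Omega$, the $\omega_j$ are determined by $\mathcal H$, and Lemma 5.1 applies conditionally with $v_j=\tau\sigma(\Theta_j)$. Fix $\epsilon=\min(c_0,c_1)/40$, and average part (b) under $P_A$. For large $n$, either (V) holds or
$$P_A(Q>6\theta/\epsilon)\le5\epsilon\qquad\text{for }A=A_+,A_-,A_0.\tag{21}$$

**Step 3: the bias when $\tau\le\tau_0$.** Assume (21), and let $B=\{j:m(U_j)\le\bar m\}$. One of $B$ and its complement has $\omega$-mass at least $1/2$ with probability at least $1/2$. Suppose it is $B$. The other case is identical, with $A_-$ in place of $A_+$.

This event depends only on the training cells, so it has the same probability under $P_{A_+}$. The set $B$ is determined by $\mathcal H$, and Lemma 5.1(a) gives
$$P_{A_+}\Big(\sum_{j\in B}\omega_je^{W_j}\ge c_0\Big)\ge c_0\Big(\frac12-\frac1n\Big).$$
The probability that some $m(U_j)$ exceeds $m^+$ is at most $1/n$. By (21), with $P_{A_+}$-probability at least $c_0/4$ we therefore have
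$$\sum_{j\in B}\bar w_j\ge\frac{c_0\epsilon}{6\theta}\qquad\text{and}\qquad\max_jm(U_j)\le m^+\le m(U_0).$$
On this event every term of $\mathcal B=\sum_jw_j\{m(U_0)-m(U_j)\}$ is nonnegative. For $j\in B$, the difference in braces is at least $\delta/2$. Hence $\mathcal B\ge c\delta/\theta$, which is (B).

**Step 4: the variance when $\tau>\tau_0$.** First take $\tau=\tau_0$. By (20), $\sum_j\omega_j1\{G_j\ge c_1\}\ge c_1/2$ with probability at least $c_1/2$. On that event, for large $n$,
$$Q\ge\tfrac12c_1e^{c_1\tau_0}=\tfrac12c_1n>6\theta/\epsilon.$$
Since $c_1/2>5\epsilon$, statement (21) fails for $A_0$. So (V) holds at $\tau_0$.

Finally, $\sum_jw_j^2=\exp\{F(2\tau)-2F(\tau)\}$, where $F(\tau)=\log\sum_je^{\tau\{b(U_j)+G_j\}}$. The function $F$ is convex, so this expression is nondecreasing in $\tau$. Thus (V) holds for every $\tau>\tau_0$. ∎

### 5.4 Proofs of Theorems 3.2 and 3.3

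Part (a) of the next lemma is the usual second-moment bound for importance sampling [1].

**Lemma 5.2.** *(a) If $|m|\le1/2$ and $\Sigma\equiv1$, then*
$$E\{\hat m_h(u)-m(u)\}^2\le2\{T_hm(u)-m(u)\}^2+32V_h(u)/n.$$
*(b) If the design is a mixture with all weights at least $\pi$, then $V_h(u)$ is at most $1/\pi$ times its largest value over the components.*

*(c) A function on a set of cells of positive probability extends to the cube, without enlarging its range, so that $T_hm=m$ outside that set.*

*Proof.* (a) Let $k_j=e^{\lambda u^\top U_j}/Ee^{\lambda u^\top U}$, and let $\bar k$ be their average. On $\{\bar k\ge1/2\}$,
$$|\hat m_h(u)-T_hm(u)|\le\frac2n\Big|\sum_jk_j\{Z_j-T_hm(u)\}\Big|.$$
The summands are independent and centred, so the right side has second moment at most $8V_h(u)/n$. By Chebyshev's inequality, $P(\bar k<1/2)\le4V_h(u)/n$. Given the cells, the left side always has second moment at most $2$. Hence $E|\hat m_h(u)-T_hm(u)|^2\le16V_h(u)/n$, and (a) follows.

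(b) Let $\pi_i$ be the mixture weights and $a_i$ the component means of the kernel. Then $\sum_i\pi_ia_i^2\le\pi^{-1}(\sum_i\pi_ia_i)^2$.

(c) The operator $T_h$ is the transition operator of a finite Markov chain that reaches the set from every cell. Define $m(u)$ as the expected value of the given function at the first visit, starting from $u$. ∎

*Proof of Theorem 3.2.* Let $\mathcal C_\pm=\{u:u_{2i}=\pm u_{2i-1}\text{ for all }i\}$, and let $U$ be uniform on $\mathcal C_+\cup\mathcal C_-$. Then $EU=0$, $\operatorname{Var}U=I$ and $Ee^{v^\top U}\le e^{|v|^2}$. This gives the claims about (A1), (A2) and $\psi$.

Set $m=\pm\delta/2$ on $\mathcal C_\pm$, and extend it by Lemma 5.2(c). Put $\theta^2=1+\delta\sqrt n$. For $u\in\mathcal C_+$, the kernel has mean $\cosh(2\lambda)^{d/2}=\theta$ on $\mathcal C_+$ and equals one on $\mathcal C_-$. By symmetry, the absolute bias is $\delta/(1+\theta)$ on both sets. It is zero elsewhere.

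For any cell $u$ and either component, $u^\top U$ is twice a sum of at most $d/2$ independent fair signs. Therefore Lemma 5.2(b) gives
$$V_h(u)\le2\{1+\tanh^2(2\lambda)\}^{d/2}\le2\cosh(2\lambda)^d=2\theta^2.$$
By Lemma 5.2(a), the error is at most $2\delta^2/\theta^2+64\theta^2/n\le66\,\Gamma_n(\delta)$. ∎

*Proof of Theorem 3.3.* Put
$$k=\lceil\tfrac\epsilon2\log n\rceil,\qquad\lambda=\sqrt{k/d},\qquad D=1+1/\epsilon,\qquad l=\lceil D/\lambda\rceil.$$
For large $n$ we have $l\le2D/\lambda$ and $2kl\le d$. Choose $2k$ disjoint blocks of $l$ coordinates. Let $\mathcal C_\pm$ consist of the cells that are constant on every block, with block $2i$ equal to $\pm$ block $2i-1$ for all $i\le k$.

Let the design be the mixture of the uniform laws on the cube, on $\mathcal C_+$ and on $\mathcal C_-$, with weights $1/2$, $1/4$ and $1/4$. Take $\Sigma\equiv1$. Then $EU=0$ and $\operatorname{Var}U\succeq I/2$. Moreover,
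$$Ee^{tu^\top U}\le e^{t^2(d+4kl^2)/2}\le e^{(1+16D^2)dt^2/2},\qquad Ee^{v^\top U}\le e^{l|v|^2}.$$
These bounds give (A1), (A2) and $\psi\le C\sqrt l\le C_\epsilon(d/\log n)^{1/4}$.

Set $m=\pm1/2$ on $\mathcal C_\pm$, and extend it by Lemma 5.2(c). Then $\delta=1$. For $u\in\mathcal C_+$, divide the three component means of the kernel by $\cosh(\lambda)^{d-2kl}$. The results are
$$\cosh(\lambda)^{2kl}\le e^{k/2},\qquad\cosh(2\lambda l)^k\ge(e^{2D}/2)^k,\qquad1.$$
The absolute bias is thus at most $3(2e^{1/2-2D})^k\le3e^{-2k/\epsilon}\le3/n$. The same holds on $\mathcal C_-$, and the bias is zero elsewhere.

Conditioning on the block values writes the design as a mixture of product laws, each of weight at least $2^{-k-2}$, in which every coordinate is constant or fair. Hence
$$V_h(u)\le2^{k+2}(1+\tanh^2\lambda)^d\le4e^{2k}\le Cn^\epsilon.$$
Lemma 5.2(a) completes the proof. ∎

### 5.5 Proof of Theorem 3.4

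Let $\Delta=\{\hat\mu_1(u)+\hat\mu_2(u)\}/2-m(u)$. If $\hat\beta(u)>0$, then
$$\hat R_u-\Phi(-1)=\tfrac12\{\Phi(\Delta-1)+\Phi(-\Delta-1)\}-\Phi(-1)\asymp\min(1,\Delta^2).$$
Indeed, this function of $\Delta$ is even, bounded and strictly increasing on $(0,\infty)$, with a positive second derivative at zero. If $\hat\beta(u)\le0$, then $\hat R_u\ge1/2$.

(i) In both cases the excess risk is at least $c\min(1,\Delta^2)$. Take $u=U_0$ and condition on all the cells. Then $\Delta$ is Gaussian with mean $-(\mathcal B_1+\mathcal B_2)/2$, where $\mathcal B_i$ is the quantity $\mathcal B$ of Section 5.3 for class $i$. Its variance is at least $\frac14\sum_jw_j^2$, where the weights are those of class 1.

Every Gaussian variable satisfies $E\min(1,\Delta^2)\ge c\min(1,E\Delta^2)$, by the Paley–Zygmund inequality. If (V) holds for class 1, the claim follows at once. If (B) holds, note that $P_{A_\pm}(\pm\mathcal B_2\ge0)\ge1-1/n$ by the definition of $m^\pm$. Thus $|\mathcal B_1+\mathcal B_2|\ge c\sqrt{\Gamma_n(\delta)}$ with $P_{A_\pm}$-probability bounded below, and the claim follows again.

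(ii) The estimator of [13] minimizes $\hat\Sigma(u)\beta^2-2\beta\{\hat\mu_1(u)-\hat\mu_2(u)\}+\lambda_\beta|\beta|$. With a common bandwidth, $\hat\Sigma(u)$ is an average of weighted sample variances and is almost surely positive. Hence $\hat\beta(u)>0$ whenever $\hat\mu_1(u)-\hat\mu_2(u)>1$.

The true difference is $2$. By Theorem 3.2 and Markov's inequality, the displayed condition fails with probability at most $C\Gamma_n(\delta)$. The same theorem gives $E\Delta^2\le C\Gamma_n(\delta)$, which completes the proof. ∎
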